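# Sharp Heterogeneity Bounds and the Saturation Rank of Private LoRA Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated DPO (pFedDPO) trains one shared base together with a private rank-$r$ adapter for each of $N$ clients. Its analysis relies on the adapters absorbing client heterogeneity, but it does not say how much they are guaranteed to absorb. We answer this question for an $m\times n$ layer, $m\le n$, with arbitrary client optima. At most a fraction $(1-r/m)(1-r/n)$ of their variance survives. For $r\le m/2$, this is the best constant valid for all $N$. It yields a sharp guarantee for every smooth DPO loss. We also determine the rank at which nothing survives, within two in general and exactly under a parity condition. For square layers and $N\ge4$, that rank is $m(1-1/\sqrt N)$ up to rounding and parity. For rectangular layers, it follows a staircase that parameter counting misses. Finally, the personalized objective can fail to have a minimizer, even for three quadratic clients.

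## Introduction

Federated alignment must serve clients whose preferences disagree. Jiang and Sarkar (2026) address this with pFedDPO, which averages a trainable base and keeps LoRA adapters (Hu et al. 2022) on the clients. In their convergence bound, a residual heterogeneity $\kappa^2_{\rm eff}$ takes the place of the gradient diversity $\kappa^2$. They compare the two to first order, assuming that the adapters share their subspaces. They also note that the benefit saturates once the rank covers the joint column space of the client deviations.

This leaves a basic question open: *if nothing is assumed about how the clients differ, what share of the heterogeneity can rank $r$ absorb, and what rank absorbs all of it?* With the base fixed at the clients' mean, the Eckart–Young theorem gives the answers $r/m$ and $m$. In pFedDPO the base is trained, and it can move to a point from which every client is easier to reach. Both answers then change.

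Our contributions are as follows. We prove that the guaranteed share is at least $r(m+n-r)/(mn)$, nearly twice the Eckart–Young value for square layers and small rank, and that this is optimal for $r\le m/2$ and many clients (Theorem 1). We find the saturation rank and give a dimension-free bound on the base needed to reach a given accuracy (Theorem 2). We transfer both results to nonconvex losses (Corollary 1) and show that a diverging base can be unavoidable (Proposition 1).

## Background and Problem Setup

**Shared base and private adapters.** Let $N\ge2$ and $1\le r<m\le n$. Norms are Frobenius unless marked otherwise. Client $i$ has a loss $\mathcal L^i$ on $\mathbb R^{m\times n}$, such as its DPO loss (Rafailov et al. 2023), and uses the weights $W+\Gamma_i$. The representable tuples form the cone
$$\mathcal V_r=\{(W+\Gamma_1,\dots,W+\Gamma_N):\operatorname{rank}\Gamma_i\le r\}.$$
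Put
$$J=\frac1N\sum_i\mathcal L^i(W+\Gamma_i),\qquad F(W)=\inf_{\Gamma}J,\qquad F^*=\inf_WF(W).$$
Several adapted matrices can be treated block by block, with the other parameters held fixed.

**Residual heterogeneity.** Let $g_i=\nabla\mathcal L^i(W+\Gamma_i)$ have mean $\bar g$, and set $\kappa^2_{\rm eff}=\frac1N\sum_i\|g_i-\bar g\|^2$. At optimal adapters this is the quantity of Jiang and Sarkar (2026). At zero adapters it is $\kappa^2(W)$.

For matrices $W_1,\dots,W_N$, define
$$\mathcal E_r=\inf_{W,\ \operatorname{rank}\Gamma_i\le r}\ \frac1N\sum_i\|W+\Gamma_i-W_i\|^2,\qquad \rho_N(r)=\sup\frac{\mathcal E_r}{\mathcal E_0}.$$
Here $\mathcal E_0$ is the variance of the tuple, and the supremum is over nonconstant tuples.

For the *quadratic clients* $\mathcal L^i(W)=\frac12\|W-W_i\|^2$, we have $\kappa^2=\mathcal E_0$ and $\mathcal E_r\le\kappa^2_{\rm eff}\le2J$. Since $2F^*=\mathcal E_r$, the ratio $\kappa^2_{\rm eff}/\kappa^2$ tends to $\mathcal E_r/\mathcal E_0$ along every minimizing sequence. Thus $\rho_N(r)$ is the worst-case surviving fraction.

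## Absorbing Heterogeneity with Private Adapters

**The surviving fraction.** We begin with the result that governs small ranks.

**Theorem 1 (Residual Heterogeneity).** *Let $k=\min\{N-1,\lfloor n/m\rfloor\}$.*

1. *For every $N$,*
$$1-\frac rm-\frac r{km}\ \le\ \rho_N(r)\ \le\ \Big(1-\frac rm\Big)\Big(1-\frac rn\Big).$$
2. *If $r\le m/2$, then $\rho_N(r)$ converges to the upper bound as $N\to\infty$.*
3. *If $n\ge(N-1)m$, then $\rho_N(r)=\big(1-\frac{Nr}{(N-1)m}\big)_+$.*

***Proof sketch.*** Give the base a large rank-$r$ component that every adapter cancels. Each adapter can then overwrite $r$ rows and $r$ columns at once. For sharpness, place clients at many separated scales. A base has only $m$ singular values, so at most scales each is either huge or negligible. A Schur complement computation bounds the gain at those scales. The Appendix has the details.

**The saturation rank.** Define
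$$\lambda_0=0,\qquad\lambda_1=1,\qquad\lambda_{j+2}=1+\frac1{N-1-\lambda_j}.$$
For $N\ge4$, this sequence increases to $\lambda_\infty=(N-\sqrt{N^2-4N})/2$, and we put
$$\Lambda_N=\{\lambda_1,\lambda_2,\dots\}\cup[\lambda_\infty,\sqrt N].$$
For smaller $N$ we keep only the initial terms $\Lambda_2=\{1,2\}$ and $\Lambda_3=\{1,\frac32,2\}$. Let
$$R_N(m,n)=\min_{\lambda\in\Lambda_N}\max\Big\{m\Big(1-\frac\lambda N\Big),\ n\Big(1-\frac1\lambda\Big)\Big\}.$$
Let $r_-=\lceil R_N(m,n)\rceil$. Let $r_+$ be the least even integer that is at least $R_N(2\lceil m/2\rceil,2\lceil n/2\rceil)$. Raising both dimensions by one raises $R_N$ by at most one, so $r_-\le r_+\le r_-+2$. If $m$, $n$ and $r_-$ are even, then $r_+=r_-$.

**Theorem 2 (Saturation Rank).**

1. *If $r<r_-$, then $\mathcal E_r>0$ for Lebesgue-almost every tuple.*
2. *If $r\ge r_+$, then $\mathcal E_r=0$ for every tuple. More precisely, if all $\|W_i\|_{\rm op}\le1$ and $M>1$, there are a base and adapters with*
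$$\|W\|_{\rm op}\le M,\qquad\max_i\|W+\Gamma_i-W_i\|_{\rm op}\le\frac1{M-1}.$$
3. *Every tuple belongs to $\mathcal V_r$ if and only if $r\ge m-\lfloor m/N\rfloor$.*

***Proof sketch.*** Fitting a set of tuples of positive measure forces the adapters' normal spaces to be linearly independent. A reflection argument then gives $r\ge R_N$. Conversely, real Schubert calculus provides an $n$-plane that meets the graph of every $W_i$ in dimension at least $n-r$. A small shear turns this plane into the graph of a base.

For square layers, $R_N=m(1-1/\sqrt N)$ when $N\ge4$, and $R_2=R_3=R_4=m/2$. Sharing a base therefore saves about $m/\sqrt N$ ranks at any positive error tolerance. It saves only $\lfloor m/N\rfloor$ if every tuple must be fitted exactly.

**General losses.** The same constant controls smooth objectives. No convexity, PL condition, uniqueness of adapters or subspace alignment is needed.

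**Corollary 1.** *Let each $\mathcal L^i$ be $L$-smooth and bounded below, and write $\mathcal L=\frac1N\sum_i\mathcal L^i$.*

1. *For every shared model $W$, we have $F^*\le\mathcal L(W)-\frac{1-\rho_N(r)}{2L}\kappa^2(W)$.*
2. *If each $\mathcal L^i$ has a minimizer $W_i$, then every base and choice of adapters satisfy*
$$\kappa^2_{\rm eff}\le2L(J-F^*)+L^2\rho_N(r)\,\mathcal E_0.$$
3. *If $r\ge r_+$, then $F^*=\frac1N\sum_i\inf\mathcal L^i$ and $\kappa^2_{\rm eff}\le2L(J-F^*)$.*

*In parts 1 and 2, $\rho_N(r)$ cannot be replaced by a smaller number, even for log-linear DPO losses.*

**Divergence of the base.** Both constructions use large bases. This cannot be avoided in general.

**Proposition 1.** *Consider three quadratic clients with optima $-E,0,E$, where $E=[I_m\ \ 0]$.*

1. *For every $1\le r\le m/2$, the function $F$ has no minimizer, and every minimizing sequence satisfies $\|W\|\to\infty$.*
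2. *If $m=n=2r$ and $\|W\|_{\rm op}\le M$, then $\max_i\|W+\Gamma_i-W_i\|_{\rm op}\ge1/(2M+3)$.*

For even $r$, part 2 falls within the range of Theorem 2(2). The rate in that theorem is thus optimal up to an asymptotic factor of two.

## Numerical Illustration

We evaluate the formulas for the layer used by Jiang and Sarkar (2026), where $m=768$, $n=2304$ and $N=5$.

**Default rank.** At $r=8$, Theorem 1 gives $0.98611\le\rho_5(8)\le0.98615$. The guaranteed reduction is about 1.39%, against 1.04% with the mean as base. The much larger decline measured in their experiments is therefore not something the architecture guarantees.

**Saturation.** Here $\Lambda_5$ begins $1,\frac54,\frac43,\frac{15}{11}$. The minimum defining $R_5$ is attained at $\frac54$ and $\frac43$.

| Criterion | Rank |
|---|---|
| Column-space condition of Jiang and Sarkar, generic optima | 768 |
| Exact fit of every tuple | 615 |
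| **Saturation, $r_-=r_+$** | **576** |
| Parameter count $N(m-r)(n-r)\le mn$ | 565 |

**Structured clients.** Suppose the deviations from the mean have joint column and row spaces of dimensions $p$ and $q$. By Lemma 1 below, the guarantees apply with $\{m,n\}$ replaced by $\{p,q\}$. For five clients with $p=q=14$, rank 8 already saturates, while the column-space condition asks for 14.

## Related Work

A full shared matrix with private low-rank terms also appears in FedDecomp (Wu et al. 2024). Horwitz, Kahana, and Hoshen (2024) and Block et al. (2024) minimize versions of the objective defining $\mathcal E_r$. They assume that the tasks are low-rank perturbations of one matrix, which they seek to recover. Our clients are arbitrary. Zeng and Lee (2024) study the expressive power of LoRA over a frozen base. Peng et al. (2026) obtain a worst-case residual of Eckart–Young form for one round of low-rank communication. The Appendix credits the mathematical tools we use.

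## Conclusion

A trained base lets rank-$r$ adapters absorb at least their parameter share, $r(m+n-r)/(mn)$, of any heterogeneity. For $r\le m/2$ and many clients, no more can be promised. Complete absorption begins at rank $R_N(m,n)$, up to rounding and parity. Reaching these optima may require a base far from every client, so the base need not represent a consensus.

---

# Appendix

## Additional Related Work

Cancelling two diverging terms is the classical mechanism of border rank and of ill-posed tensor approximation (de Silva and Lim 2008). LoRA-GA (Wang, Yu, and Li 2024) similarly subtracts an initial adapter from the base. Lemma 2 is an instance of this device. Theorem 1(2) shows that no other choice of base improves on it in the worst case.

The set $\Lambda_N$ comes from the work of Kruglyak, Rabanovich, and Samoilenko (2002) on sums of projections. Bownik, Luoto, and Richmond (2011) relate such sums to products of rectangular Schur functions. Lemma 4 adapts the reflection functors of Bernstein, Gelfand, and Ponomarev (1973), and similar staircases occur in interference alignment (Wang, Gou, and Jafar 2014). Replacing matrices by their graphs follows pole placement (Brockett and Byrnes 1981). The real Schubert problem behind the square case with $N=4$ was studied by Fehér and Matszangosz (2014).

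## Proof of Theorem 1

Throughout, $a=m-r$ and $b=n-r$. Write $\varsigma_j$ for the $j$-th largest singular value and $\tau_r(X)=\sum_{j>r}\varsigma_j(X)^2$. By Eckart–Young, $\sqrt{\tau_r}$ is the distance to the matrices of rank at most $r$. It is therefore 1-Lipschitz, and $N\mathcal E_r=\inf_W\sum_i\tau_r(W_i-W)$.

**Lemma 1.** *The value $\mathcal E_r$ is unchanged by a common translation, by orthogonal changes of basis, and by appending zero rows or columns. Also, $\rho_N(r)$ is nondecreasing in $N$.*

*Proof.* The first two operations preserve $\mathcal V_r$ and distances. For the third, any decomposition can be padded with zeros, while deleting rows or columns increases neither ranks nor errors. Finally, adding a client at the mean preserves $N\mathcal E_0$ and cannot decrease $N\mathcal E_r$. ∎

### Two Upper Bounds

Let $\bar W$ be the mean of the tuple and $Z_i=W_i-\bar W$.

**Lemma 2.** *Choose any $r$ rows and any $r$ columns, and let $Z_i^{22}$ be what remains of $Z_i$ after deleting them. Then $\mathcal E_r\le\frac1N\sum_i\|Z_i^{22}\|^2$.*

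*Proof.* Move the chosen rows and columns to the front. In the resulting block form, take
$$W=\bar W-\begin{pmatrix}tI_r&0\\0&0\end{pmatrix},\qquad
\Gamma_i=\begin{pmatrix}tI_r\\Z_i^{21}\end{pmatrix}\begin{pmatrix}I_r+Z_i^{11}/t&\ Z_i^{12}/t\end{pmatrix}.$$
Then
$$W+\Gamma_i-W_i=\begin{pmatrix}0&0\\Z_i^{21}Z_i^{11}/t&\ Z_i^{21}Z_i^{12}/t-Z_i^{22}\end{pmatrix}.$$
Let $t\to\infty$. ∎

Choose the rows and columns uniformly and independently. Each entry survives with probability $ab/(mn)$, which proves the upper bound in part 1.

We next show, for all $n\ge m$, that
$$\rho_N(r)\le\frac{(Na-m)_+}{(N-1)m}=\Big(1-\frac{Nr}{(N-1)m}\Big)_+.\tag{1}$$
Assign to client $i$ the rows $(i-1)a+1,\dots,ia$ modulo $m$. Its adapter corrects the other $r$ rows exactly. In each row, set the base to the mean of the clients assigned to it, if there are any. If row $j$ has $c_j$ such clients, then $\sum_j(c_j-1)_+=(Na-m)_+$.

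The squared deviations of $c$ vectors from their mean sum to $1/c$ times the sum of their squared pairwise distances. Hence a uniformly random set of $c\ge1$ clients retains, in expectation, a fraction $(c-1)/(N-1)$ of a row's total squared deviation. Relabeling clients and rows uniformly at random proves (1).

### A Lower Bound with Few Clients

Take $k+1$ clients with $W_i=e_i^\top\otimes I_m\in\mathbb R^{m\times(k+1)m}$. The rows of their deviations span a space of dimension $km\le n$. By Lemma 1, the same values of $\mathcal E_r$ and $\mathcal E_0$ occur in $\mathbb R^{m\times n}$. The total squared deviation is $km$.

Given a base and adapters, choose rank-$a$ orthogonal projections $P_i$ with $P_i\Gamma_i=0$. The total squared error is at least
$$\sum_i\|P_i(W_i-W)\|^2=\left\|\operatorname{diag}(P_1,\dots,P_{k+1})-\begin{pmatrix}P_1\\\vdots\\P_{k+1}\end{pmatrix}W\right\|^2.$$
The first matrix is an orthogonal projection of rank $(k+1)a$, and the second has rank at most $m$. The error is thus at least $(k+1)a-m$.

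Dividing by $km$ and using monotonicity in $N$ gives the lower bound in part 1. When $k=N-1$, this bound and (1) prove part 3.

### A Lower Bound at Many Scales

Let $\mathcal Z$ be the set of $m\times n$ matrices with one entry $\pm1$ in each row, in distinct columns, and zeros elsewhere. Each has operator norm 1 and squared norm $m$. A uniform $Z\in\mathcal Z$ has centered, uncorrelated entries of variance $1/n$. Consequently, $\mathbb E(u^\top Zv)^2=1/n$ for all unit vectors $u,v$.

**Lemma 3.** *Let $r\le m/2$ and $T\ge m+1$. If $W$ has no singular value in $(1/T,T)$, then*
$$\mathbb E\,\tau_r(Z-W)\ge ab/n-Cm/T,$$
*where $C$ is an absolute constant.*

*Proof.* Let $j$ be the number of singular values of $W$ that are at least $T$. If $j>r$, then $\varsigma_{r+1}(Z-W)\ge T-1\ge m$, and the claim follows.

Suppose $j\le r$. Obtain $W'$ by setting the other singular values to zero, so that $\|W-W'\|\le\sqrt m/T$. In singular bases of $W$,
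$$Z-W'=\begin{pmatrix}D&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix},$$
where $D$ is $j\times j$ and $\|D^{-1}\|_{\rm op}\le\eta:=1/(T-1)$. Block elimination turns this into
$$\operatorname{diag}(D,\ Z_{22}-Z_{21}D^{-1}Z_{12}),$$
using one factor on each side, each of operator norm at most $1+\eta$. The singular values of $D$ are at least 1, and those of $Z_{22}$ are at most 1. Therefore
$$(1+\eta)^2\sqrt{\tau_r(Z-W')}\ge\sqrt{\tau_{r-j}(Z_{22})}-\sqrt m\,\eta.$$
Since $\tau_{r-j}(Z_{22})\le m$, it follows that
$$\tau_r(Z-W)\ge\tau_{r-j}(Z_{22})-Cm/T.$$
Moreover, $\tau_{r-j}(Z_{22})\ge\|Z_{22}\|^2-(r-j)$. The expectation of this last expression is
$$\frac{(m-j)(n-j)}n-(r-j)=a-\frac{j(m-j)}n\ \ge\ a-\frac{r(m-r)}n=\frac{ab}n.$$
The inequality uses $j\le r\le m/2$. ∎

Fix integers $K>m$ and $T\ge m+1$. For each $\ell=0,\dots,K-1$ and each $Z\in\mathcal Z$, create $T^{4\ell}$ clients with optimum $T^{-2\ell}Z$. Their mean is zero, and $N\mathcal E_0=K|\mathcal Z|m$.

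For a given base $W$, scale $\ell$ contributes $\sum_Z\tau_r(Z-T^{2\ell}W)$ to the total error. Lemma 3 applies unless $W$ has a singular value in $(T^{-2\ell-1},T^{-2\ell+1})$. These intervals are disjoint, so at most $m$ scales are excluded. For large $T$,
$$\frac{\mathcal E_r}{\mathcal E_0}\ge\Big(1-\frac mK\Big)\Big(\frac{ab}{mn}-\frac CT\Big).$$
Letting $K,T\to\infty$ and using monotonicity in $N$ proves part 2. ∎

## Proof of Theorem 2

Put $\alpha=Na/m$ and $\mu=n/b$. By the definition of $R_N$,
$$r\ge R_N(m,n)\iff\alpha\le\lambda\le\mu\ \text{ for some }\lambda\in\Lambda_N.\tag{2}$$

### Independence of Normal Spaces

In the next definition and lemma, the four dimensions are unrelated. Call $(m,a;n,b)$, with $a,b\ge1$, *free* if there are linear maps $U_i\to\mathbb R^m$ and $V_i\to\mathbb R^n$, with $\dim U_i=a$ and $\dim V_i=b$, such that
$$\bigoplus_{i=1}^NU_i\otimes V_i\to\mathbb R^m\otimes\mathbb R^n$$
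is injective. Each map is then injective, so we regard $U_i$ and $V_i$ as subspaces.

**Lemma 4.** *Suppose a free quadruple has $\alpha>\lambda_j$, where $j\le1$ if $N=2$ and $j\le2$ if $N=3$. Then $\mu\ge\lambda_{j+1}$.*

*Proof.* We use induction on $j$. For $j=0$, the claim is $b\le n$.

Let $j\ge1$, so that $m':=Na-m>0$. Choose an $m'$-dimensional subspace $K$ of the kernel of the sum map $\bigoplus_iU_i\to\mathbb R^m$. Put $Q_i=\mathbb R^n/V_i$. The natural map
$$\Psi:K\otimes\mathbb R^n\to\bigoplus_iU_i\otimes Q_i$$
is injective. Indeed, an element of its kernel lies in $\bigoplus_iU_i\otimes V_i$ and has zero sum.

In particular, $\bigcap_iV_i=0$, so $\mathbb R^n$ embeds in $\bigoplus_iQ_i$. The cokernel $Q$ has dimension $n':=N(n-b)-n\ge0$. This gives $\mu\ge N/(N-1)=\lambda_2$ and settles $j=1$.

Let $j\ge2$. Put $a'=m'-a$ and $b'=n-b\ge1$. The function $\Phi(t)=N-1-1/(t-1)$ is increasing on $(1,\infty)$ and satisfies $\Phi(\lambda_{s+2})=\lambda_s$. Direct computation gives
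$$Na'/m'=\Phi(\alpha)>\lambda_{j-2}\ge0,\qquad n'/b'=\Phi(\mu).$$
Thus $a'\ge1$. Choose an $a'$-dimensional subspace $K_i$ of the kernel of the coordinate map $K\to U_i$.

We claim that $\bigoplus_iK_i\otimes Q_i\to K\otimes Q$ is injective. Let $(z_i)$ lie in its kernel. By the definition of $Q$, the tuple $(z_i)\in K\otimes\bigoplus_iQ_i$ is the image of some $z\in K\otimes\mathbb R^n$. Since $K_i$ maps to zero in $U_i$, we have $\Psi(z)=0$. Hence $z=0$, proving the claim.

So $(m',a';n',b')$ is free. The induction hypothesis for $j-2$ gives $\Phi(\mu)\ge\lambda_{j-1}$, that is, $\mu\ge\lambda_{j+1}$. ∎

*Proof of part 1.* Suppose $\mathcal V_r$ has positive measure. By Sard's theorem, the polynomial map $(W,B_i,A_i)\mapsto(W+B_iA_i)_i$ has surjective differential somewhere. Surjectivity is an open condition, so we may assume that all factors have rank $r$.

The orthogonal complement of the image of the differential consists of the tuples $(G_i)$ with
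$$\sum_iG_i=0,\qquad B_i^\top G_i=0,\qquad G_iA_i^\top=0.$$
Hence the spaces $\ker B_i^\top\otimes\ker A_i$ are independent, and $(m,a;n,b)$ is free.

Counting dimensions gives $\alpha\le\mu$. Also, $a/m\le b/n$ gives $\alpha\mu\le N$. Therefore $\alpha\le\sqrt N$. If $N\ge4$ and $\alpha\ge\lambda_\infty$, take $\lambda=\alpha$ in (2). Otherwise $\lambda_j<\alpha\le\lambda_{j+1}$ for some $j$ covered by Lemma 4, and we take $\lambda=\lambda_{j+1}$. In both cases $r\ge r_-$.

For $r<r_-$, the set $\mathcal V_r$ is therefore null. It is semialgebraic, so its closure is also null. Outside that closure, $\mathcal E_r>0$. ∎

### A Common Transversal

For $1\le a\le m$ and $1\le b\le n$, let $\omega$ be the Schubert class of the partition $(b^a)$ on the Grassmannian $\mathrm{Gr}(m,\mathbb C^{m+n})$. Let $H(m,a;n,b)$ denote the statement $\omega^N\ne0$. By Grassmann duality, it is equivalent to $H(n,b;m,a)$. We use three published results.

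**Fact A** (Fulton 2000, building on Klyachko and Knutson–Tao). *$H(m,a;n,b)$ holds if and only if there are $N$ rank-$a$ orthogonal projections on $\mathbb C^m$ with $b\sum_iP_i\preceq nI$.*

This is the equivalence of (2) and (5) in Fulton's Theorem 5 and the remark following it. Apply that equivalence to $A(i)=b(I-P_i)$ and $C=(Nb-n)_+I$, and pass to dual representations.

**Fact B** (Kruglyak, Rabanovich, and Samoilenko 2002, 2003). *For every rational $\lambda\in\Lambda_N$, there are $N$ orthogonal projections on some $\mathbb C^d$, $d\ge1$, whose sum is $\lambda I$.*

**Fact C** (Fehér and Matszangosz 2020, Theorem 5.2). *Double a partition by replacing each box with a $2\times2$ square. The Schubert variety of a doubled partition in $\mathrm{Gr}(2p,\mathbb R^{2p+2q})$ carries a rational cohomology class supported on it. A ring isomorphism onto $H^*(\mathrm{Gr}(p,\mathbb C^{p+q});\mathbb Q)$ sends this class to a nonzero multiple of the class of the original partition.*

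**Lemma 5.** *Let $m,n,r$ be even and $r\ge R_N(m,n)$. For any $n$-dimensional subspaces $Y_1,\dots,Y_N\subset\mathbb R^{n+m}$, there is an $n$-dimensional subspace $X$ with $\dim(X\cap Y_i)\ge b$ for all $i$.*

*Proof.* By Fact A, $H$ depends on $(n,b)$ only through $n/b$. By duality, it depends on $(m,a)$ only through $m/a$.

Let $\lambda$ be the least element of $\Lambda_N$ with $\lambda\ge\alpha$. By (2), it exists and $\lambda\le\mu$. It equals $\alpha$ or some $\lambda_j$, so it is rational.

Take the projections of Fact B, and form the direct sum of the $N$ cyclic shifts of this tuple. The resulting projections on $\mathbb C^{Nd}$ all have rank $\lambda d$ and sum to $\lambda I$. A direct sum of $m$ copies gives projections on $\mathbb C^{Ndm}$ of rank $\lambda dm\ge Nda$. Shrink each to rank $Nda$. Their sum is at most $\lambda I\preceq(n/b)I$.

Thus $H(Ndm,Nda;n,b)$ holds. By rescaling and duality, so does $H(n/2,b/2;m/2,a/2)$.

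The set $\Omega_i=\{X:\dim(X\cap Y_i)\ge b\}$ is a real Schubert variety with partition $(a^b)$. This is the double of $((a/2)^{b/2})$. By Fact C, the cup product of the classes of the $\Omega_i$ is nonzero. The product is supported on $\bigcap_i\Omega_i$, so the intersection is nonempty. ∎

### From a Transversal to a Bounded Base

*Proof of part 2.* Pad the matrices with zeros to make $m$ and $n$ even. Removing the padding afterwards increases neither ranks nor norms. It suffices to treat $r=r_+$.

Apply Lemma 5 to the graphs $Y_i=\{(x,W_ix):x\in\mathbb R^n\}$. Let the columns of $\binom CS$ be an orthonormal basis of $X$, where $C$ is $n\times n$. Take polar decompositions $C=O|C|$ and $S=U|S|$, with $O$ orthogonal and $U$ a partial isometry. Since $|C|^2+|S|^2=I$, the two positive factors commute. With $\epsilon=1/M<1$, we obtain $|C|+\epsilon|S|\succeq\epsilon I$.

Put $T=\epsilon OU^\top$ and apply the invertible shear $(x,y)\mapsto(x+Ty,y)$. Because $C+TS=O(|C|+\epsilon|S|)$, the shear maps $X$ to the graph of
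$$W=S(|C|+\epsilon|S|)^{-1}O^\top,\qquad\|W\|_{\rm op}\le M.$$
It maps $Y_i$ to the graph of $W_i'=W_i(I+TW_i)^{-1}$, and
$$\|W_i'-W_i\|_{\rm op}\le\frac\epsilon{1-\epsilon}=\frac1{M-1}.$$
The graphs of $W$ and $W_i'$ meet in dimension at least $n-r$. Hence $\Gamma_i=W_i'-W$ has rank at most $r$. Rescaling and letting $M\to\infty$ gives $\mathcal E_r=0$ for every tuple. ∎

### Exact Representation

*Proof of part 3.* The stated condition is $Na\le m$. If it holds, the construction for (1) assigns each row to at most one client and has zero error.

Conversely, suppose $W+\Gamma_i=i\,[I_m\ \ 0]$ for $i=1,\dots,N$. Then the leading $m\times m$ block of $W$ has each eigenvalue $1,\dots,N$ with geometric multiplicity at least $a$. Therefore $Na\le m$. ∎

## Proof of Corollary 1

For part 1, let $g_i=\nabla\mathcal L^i(W)$. Smoothness gives
$$\mathcal L^i(W+D_i)\le\mathcal L^i(W)-\frac{\|g_i\|^2}{2L}+\frac L2\|D_i+g_i/L\|^2.$$
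Average over $i$ and take the infimum over $(D_i)\in\mathcal V_r$. The tuple $(-g_i/L)$ has variance $\kappa^2/L^2$, so the last term contributes at most $\rho_N(r)\kappa^2/(2L)$. Since $\frac1N\sum_i\|g_i\|^2\ge\kappa^2$, part 1 follows.

Next let $\mathcal L_{\rm loc}=\frac1N\sum_i\inf\mathcal L^i$. The standard inequality $\|\nabla\mathcal L^i\|^2\le2L(\mathcal L^i-\inf\mathcal L^i)$ gives
$$\kappa^2_{\rm eff}\le2L(J-\mathcal L_{\rm loc}).$$
Smoothness at the minimizers gives $F^*\le\mathcal L_{\rm loc}+\frac L2\mathcal E_r$, which proves part 2. If $r\ge r_+$, then $\mathcal V_r$ is dense, so $F^*=\mathcal L_{\rm loc}$ by continuity. This proves part 3.

For sharpness, fix any tuple $(W_i)$. Use one equally likely prompt for each entry $(j,k)$, two responses with log-odds $W_{jk}$, and a uniform reference policy. Let client $i$ prefer the first response with probability $p^i_{jk}=\sigma(\epsilon\beta(W_i)_{jk})$, where $\sigma$ is the sigmoid and $\beta$ is the DPO inverse temperature. Its DPO loss is
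$$\mathcal L^i(W)=\frac1{mn}\sum_{j,k}\big[\log(1+e^{\beta W_{jk}})-p^i_{jk}\beta W_{jk}\big].$$
This loss is convex, is minimized at $\epsilon W_i$, and is $L$-smooth with $L=\beta^2/(4mn)$. As $\epsilon\to0$,
$$\epsilon^{-2}\big(\mathcal L^i(\epsilon X)-\inf\mathcal L^i\big)\to\frac L2\|X-W_i\|^2$$
locally uniformly, together with gradients. By convexity, the sublevel sets of the rescaled losses are uniformly bounded for small $\epsilon$. Since $\mathcal V_r$ is a cone, $\epsilon^{-2}(F^*-\mathcal L_{\rm loc})\to\frac L2\mathcal E_r$.

At $W=\epsilon\bar W$, we obtain $2L(\mathcal L(W)-F^*)/\kappa^2(W)\to1-\mathcal E_r/\mathcal E_0$. For part 2, take a base and adapters whose mean squared error is at most $\mathcal E_r+\delta$, and scale them by $\epsilon$. Then
$$\lim\epsilon^{-2}\kappa^2_{\rm eff}\ge L^2\mathcal E_r,\qquad\lim\epsilon^{-2}(J-F^*)\le L\delta/2.$$
Letting $\delta\to0$ and $\mathcal E_r/\mathcal E_0\to\rho_N(r)$ proves both sharpness claims. ∎

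## Why the Base Diverges: Proof of Proposition 1

Index the clients by $c\in\{-1,0,1\}$, and put $D_c=cE-W-\Gamma_c$.

**No minimizer.** Lemma 2, with rows $1,\dots,r$ and columns $r+1,\dots,2r$, gives $3\mathcal E_r\le2(m-2r)$. On the other hand,
$$\sum_c\|D_c\|^2=\|D_0\|^2+\tfrac12\|D_1+D_{-1}\|^2+\tfrac12\|2E-(\Gamma_1-\Gamma_{-1})\|^2\ge2(m-2r).$$
A minimizer would force equality, and hence
$$W=-\Gamma_0,\qquad2W=-(\Gamma_1+\Gamma_{-1}),\qquad\operatorname{rank}(\Gamma_1-\Gamma_{-1})=2r.$$
Write $\Gamma_c=B_cA_c$ with inner dimension $r$. Then
$$\Gamma_1\pm\Gamma_{-1}=\begin{pmatrix}B_1&\pm B_{-1}\end{pmatrix}\begin{pmatrix}A_1\\A_{-1}\end{pmatrix}.$$
The rank condition makes both factors full rank, so $\operatorname{rank}W=2r$. This contradicts $W=-\Gamma_0$. Since $F$ is continuous, no minimizing sequence has a bounded subsequence.

**The rate.** Let $m=n=2r$ and $\delta=\max_c\|D_c\|_{\rm op}$. Choose $r$-dimensional subspaces $K_{\pm1}\subset\ker\Gamma_{\pm1}$ and $Y\supset\operatorname{col}\Gamma_0$. For unit vectors $v\in K_{\pm1}$ and $u\perp Y$, we have $\|(W\mp I)v\|\le\delta$ and $\|W^\top u\|\le\delta$. Hence $|u^\top v|\le2\delta$.

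The three subspaces have equal dimension. The orthogonal projections onto $K_1$ and $K_{-1}$ are therefore each within $2\delta$ of the projection onto $Y$ in operator norm. A unit vector $v\in K_1$ thus lies within $4\delta$ of its projection onto $K_{-1}$. It follows that
$$2-\delta\le\|(W+I)v\|\le\delta+4\delta(M+1),$$
which gives $\delta\ge1/(2M+3)$. ∎

## Limitations

The results concern the optimum of the pFedDPO objective. They do not show that local gradient steps reach it, and they do not address generalization. The construction for Theorem 1(2) uses very many clients. For finite $N$, $n<(N-1)m$ and ranks below saturation, we give only bounds on $\rho_N(r)$. These differ by $r^2/(mn)$ when $m$ divides $n$. The limit as $N\to\infty$ is not determined for $r>m/2$. Theorem 2 leaves undecided the at most two ranks with $r_-\le r<r_+$.
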